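# A short proof of global convergence for an inertial-relaxed hybrid CGPM for constrained monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the convergence theorem of Li, Wang, and Wu for their inertial-relaxed hybrid conjugate gradient projection (IRHCGP) method. The assumptions are theirs: the mapping is continuous and monotone on $R^n$, the constraint set is closed and convex, and a solution exists. For every initial point and all admissible parameters, either the method stops, or its iterates, extrapolated points, and trial points converge to one solution. A direct induction shows that the $k$th extrapolation raises the squared distance to any solution by at most an explicit summable amount, which depends only on $k$ and the inertial parameter. This replaces the usual analysis of a two-step recursion. The theorem then follows from one nonincreasing quantity and one convergent subsequence.

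**Keywords:** nonlinear equations; inertial-relaxed technique; projection method; quasi-Fejér monotonicity; global convergence

**Mathematics Subject Classification:** 65K05, 90C30, 90C56

## 1. Introduction

### 1.1. Background and problem

Monotone equations arise in signal recovery, image restoration, and equilibrium modeling. These problems are often large, which favors methods that need only function values, such as conjugate gradient projection methods (CGPMs). We consider the problem

$$F(x)=0,\quad x\in C. \tag{1.1}$$

Throughout, $C\subseteq R^n$ is closed and convex, and the solution set $C_*$ is nonempty. The mapping $F:R^n\to R^n$ is continuous and monotone, that is, $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y\in R^n$. No Lipschitz condition is imposed.

Li, Wang, and Wu [1] introduced the IRHCGP method for (1.1) and proved its global convergence [1, Theorem 1]. Our purpose is to prove that theorem more simply, with the algorithm and the hypotheses unchanged.

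### 1.2. Related works

Methods of this type rest on the hyperplane projection step of Solodov and Svaiter [2], which never increases the distance to a solution. Ou and Li [3] gave a unified analysis of the resulting derivative-free methods, and Yin et al. [4] studied an inertial-relaxed family. With inertia the distance to a solution may increase, and this is the main difficulty in the analysis.

Two ways of handling such increases are in common use. The first makes the lengths of the perturbations summable, so that the triangle inequality controls their effect. For example, Jin et al. [5] treat an Anderson-accelerated projection method in this way. This argument does not cover the IRHCGP method, whose safeguard bounds the length of the $k$th extrapolation only by a multiple of $1/k$.

The second is due to Alvarez and Attouch [6]. One derives a two-step inequality for the squared distances, shows that the positive parts of their increments are summable, and subtracts the partial sums to obtain a monotone sequence. Combettes and Glaudin [7, Example 2.5 and Theorem 3.1] developed this argument for quasinonexpansive iterations. Alves et al. [8, Theorem 2.2] used the same two-step inequality for inertial-relaxed separator-projection methods. It is also the route taken in [1, Lemmas 4 and 5].

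We instead write down a bound for the effect of each extrapolation in advance and verify it by induction. The bound obeys the geometric recursion found in [6], so it is a rearrangement of their idea. Its advantage is that it leads straight to a one-step inequality with an explicit error. The remaining devices are classical: the projection estimate comes from [2], adding the tail of the errors is standard for quasi-Fejér sequences [9], and using continuity to keep a backtracking step away from zero is familiar from Armijo methods [10]. Everything needed is proved below, apart from the nonexpansiveness of the projection onto $C$.

Section 2 recalls the method and introduces the bound. Section 3 contains the proof, and Section 4 concludes.

## 2. Motivation and method description

We keep the notation of [1]. An iteration begins with the extrapolation

$$y_k=x_k+t_k(x_k-x_{k-1}),\qquad
t_k=\begin{cases}\min\left\{t,\dfrac{1}{k^2\|x_k-x_{k-1}\|^2}\right\},& x_k\ne x_{k-1},\\[2mm] t,& x_k=x_{k-1}.\end{cases} \tag{2.1}$$

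The search direction is $d_0=-F(y_0)$ and, for $k\ge1$,

$$d_k=-F(y_k)+\beta_kd_{k-1},\qquad
\beta_k=\frac{\|F(y_k)\|^2-\theta_k\,(F(y_k)^Td_{k-1})^2/\|d_{k-1}\|^2}{\max\left\{\eta\|F(y_k)\|\|d_{k-1}\|,\ d_{k-1}^Tv_{k-1},\ \|F(y_{k-1})\|^2\right\}}, \tag{2.2}$$

where $v_{k-1}=F(y_k)-F(y_{k-1})$ and $\theta_k=|F(y_k)^TF(y_{k-1})|/(\|F(y_k)\|\|F(y_{k-1})\|)$.

The line search takes the least integer $m=m_k\ge0$ with

$$-F(y_k+r^md_k)^Td_k\ge\tau r^m\,\Phi_k(m)\,\|d_k\|^2, \tag{2.3}$$

where $\Phi_k(m)=\max\{\phi_1,\min\{\phi_2,\|F(y_k+r^md_k)\|^2\}\}\in[\phi_1,\phi_2]$. With $\alpha_k=r^{m_k}$ and $z_k=y_k+\alpha_kd_k$, the new iterate is

$$x_{k+1}=T_C\left[y_k-\kappa\pi_kF(z_k)\right],\qquad \pi_k=\frac{F(z_k)^T(y_k-z_k)}{\|F(z_k)\|^2}, \tag{2.4}$$

where $T_C$ is the Euclidean projection onto $C$.

**Algorithm 1** (IRHCGP [1])

> **Step 0.** Choose $x_{-1}=x_0\in R^n$, $\mathrm{Tol}\in[0,1)$, $t\in[0,1)$, $\eta>1$, $\tau,r\in(0,1)$, $0<\phi_1<\phi_2$, and $\kappa\in(0,2)$. Put $k=0$.
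>
> **Step 1.** Stop when $\|F(x_k)\|\le\mathrm{Tol}$; else form $y_k$ by (2.1).
>
> **Step 2.** Stop when $\|F(y_k)\|\le\mathrm{Tol}$; else form $d_k$ by (2.2).
>
> **Step 3.** Obtain $\alpha_k$ and $z_k$ from the line search (2.3).
>
> **Step 4.** Stop when $\|F(z_k)\|\le\mathrm{Tol}$; else form $x_{k+1}$ by (2.4).
>
> **Step 5.** Increase $k$ by one and go to Step 1.

The tolerance in [1] is positive. We also allow $\mathrm{Tol}=0$, the natural setting for a statement about infinite sequences.

**Remark 1.** We have $y_0=x_0$. For $k\ge1$, rule (2.1) gives $0\le t_k\le t<1$ and

$$\|y_k-x_k\|^2\le t_k\|x_k-x_{k-1}\|^2\le 1/k^2. \tag{2.5}$$

We will show that an extrapolation inherits at most the fraction $t$ of the previous increase in squared distance, and adds at most $2/k^2$. This suggests defining

$$\delta_0=0,\qquad \delta_k=t\,\delta_{k-1}+\frac{2}{k^2}\quad(k\ge1). \tag{2.6}$$

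Summing (2.6) gives $\sum_{k=1}^N\delta_k\le t\sum_{k=1}^N\delta_k+4$ for every $N$. Therefore $\sum_{k\ge0}\delta_k\le4/(1-t)<\infty$.

## 3. Global convergence

The first lemma gives the only property of the search direction that we need, together with its consequence for the line search.

**Lemma 1.** *(i) Each direction formed in Step 2 is well defined and satisfies*

$$\|d_k+F(y_k)\|\le\|F(y_k)\|/\eta. \tag{3.1}$$

*(ii) Let $y,d\in R^n$ satisfy $F(y)\ne0$ and $\|d+F(y)\|\le\|F(y)\|/\eta$. Then there is an integer $m\ge0$ with*

$$-F(y+r^md)^Td>\tau\phi_2r^m\|d\|^2. \tag{3.2}$$

*Proof.* (i) For $k=0$ the left side of (3.1) is zero. Let $k\ge1$ and assume (3.1) at $k-1$. The stopping test ensures that $F(y_{k-1})$ and $F(y_k)$ are nonzero, and then $d_{k-1}\ne0$ because $\eta>1$. So $\theta_k$ and $\beta_k$ are defined. By the Cauchy–Schwarz inequality, $\theta_k\in[0,1]$ and the numerator of $\beta_k$ lies in $[0,\|F(y_k)\|^2]$. The denominator is at least $\eta\|F(y_k)\|\|d_{k-1}\|$. Hence $\|d_k+F(y_k)\|=\beta_k\|d_{k-1}\|\le\|F(y_k)\|/\eta$.

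(ii) As $m\to\infty$, the right side of (3.2) tends to zero, while the left side tends to

$$-F(y)^Td=\|F(y)\|^2-F(y)^T(d+F(y))\ge(1-1/\eta)\|F(y)\|^2>0. \qquad\square$$

Since $\Phi_k\le\phi_2$, inequality (3.2) at $(y_k,d_k)$ implies (2.3). Thus the line search always terminates. From (2.3) and (3.1), the accepted step satisfies

$$F(z_k)^T(y_k-z_k)\ge\tau\phi_1\alpha_k^2\|d_k\|^2,\qquad \|z_k-y_k\|\le\|d_k\|\le2\|F(y_k)\|. \tag{3.3}$$

The second lemma compares the gain from the projection with the cost of the extrapolation. Put

$$b_k=\kappa(2-\kappa)\,\frac{\left(F(z_k)^T(y_k-z_k)\right)^2}{\|F(z_k)\|^2}\ge0.$$

**Lemma 2.** *For every $p\in C_*$ and every completed iteration $k\ge0$,*

$$\|x_{k+1}-p\|^2+b_k\ \le\ \|y_k-p\|^2\ \le\ \|x_k-p\|^2+\delta_k. \tag{3.4}$$

*Proof.* Monotonicity and $F(p)=0$ give $F(z_k)^T(z_k-p)\ge0$, so $F(z_k)^T(y_k-p)\ge\pi_k\|F(z_k)\|^2$. Also, $\pi_k\ge0$ by (3.3). Since $T_C$ is nonexpansive and fixes $p$,

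$$\|x_{k+1}-p\|^2\le\|y_k-p-\kappa\pi_kF(z_k)\|^2\le\|y_k-p\|^2-(2\kappa-\kappa^2)\pi_k^2\|F(z_k)\|^2.$$

This is the left inequality.

The right inequality holds at $k=0$ because $y_0=x_0$. Let $k\ge1$ and assume (3.4) at $k-1$, so that $\|x_k-p\|^2-\|x_{k-1}-p\|^2\le\delta_{k-1}$. Expanding the squares and using (2.5), we obtain

$$\begin{aligned}
\|y_k-p\|^2-\|x_k-p\|^2
&=t_k\left(\|x_k-p\|^2-\|x_{k-1}-p\|^2\right)+t_k(1+t_k)\|x_k-x_{k-1}\|^2\\
&\le t\,\delta_{k-1}+2/k^2=\delta_k. \qquad\square
\end{aligned}$$

These two lemmas suffice for the theorem of [1].

**Theorem 1.** *Let $F:R^n\to R^n$ be continuous and monotone, let $C$ be closed and convex, and let $C_*\ne\emptyset$. For any choice in Step 0, if Algorithm 1 does not stop, then $\{x_k\}$, $\{y_k\}$, and $\{z_k\}$ converge to one and the same point of $C_*$.*

*Proof.* For $p\in C_*$, let $V_k(p)=\|x_k-p\|^2+\sum_{i\ge k}\delta_i$, which is finite by Remark 1. Lemma 2 gives

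$$0\le V_{k+1}(p)\le V_k(p)-b_k. \tag{3.5}$$

(i) *Some cluster point is a solution.* Applying (3.5) to any one $p\in C_*$ shows that $\{x_k\}$ is bounded and $b_k\to0$. By (2.5), $y_k-x_k\to0$. By (3.3) and the continuity of $F$, the sequences $\{d_k\}$ and $\{z_k\}$ are bounded, and $\|F(z_k)\|\le M$ for some $M>0$.

Choose an infinite index set $\mathcal K$ along which $x_k\to\bar x$ and $d_k\to\bar d$. Then $y_k\to\bar x$ along $\mathcal K$, and (3.1) gives $\|\bar d+F(\bar x)\|\le\|F(\bar x)\|/\eta$. Moreover $\bar x\in C$, because $C$ is closed and contains $x_k$ for $k\ge1$.

Suppose that $F(\bar x)\ne0$. Lemma 1(ii) provides an $m$ for which (3.2) holds at $(\bar x,\bar d)$; in particular, $\bar d\ne0$. The inequality is strict and $F$ is continuous, so the same $m$ satisfies (3.2) at $(y_k,d_k)$ for all large $k\in\mathcal K$. For these $k$ we have $m_k\le m$, that is, $\alpha_k\ge r^m$, and (3.3) yields

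$$b_k\ge\kappa(2-\kappa)\left(\frac{\tau\phi_1r^{2m}\|d_k\|^2}{M}\right)^2.$$

The right side has a positive limit along $\mathcal K$, contrary to $b_k\to0$. Hence $\bar x\in C_*$.

(ii) *The three sequences converge to $\bar x$.* By (3.5) with $p=\bar x$, the sequence $V_k(\bar x)$ is nonincreasing. It tends to zero along $\mathcal K$, so it tends to zero. Thus $x_k\to\bar x$, and $y_k\to\bar x$ by (2.5). Finally, $\|z_k-y_k\|\le2\|F(y_k)\|\to0$ by (3.3). $\square$

**Remark 2.** If $\mathrm{Tol}>0$, Algorithm 1 stops after finitely many iterations. Otherwise Theorem 1 would give $F(x_k)\to0$, and the test in Step 1 would eventually be met.

**Remark 3.** The proof dispenses with three parts of the analysis in [1].

- *The Alvarez–Attouch argument* [1, Lemmas 4 and 5]. The induction in Lemma 2 takes its place. There are no positive parts, no double series, and no auxiliary sequence built from the increments of the iterates. Boundedness, $b_k\to0$, and convergence of the whole sequence all come from (3.5).
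- *The analysis of vanishing steps* [1, Lemma 6(ii) and part (i) of the proof of Theorem 1]. That argument passes from $\alpha_k\|d_k\|\to0$ to $\alpha_k\to0$, and then takes a limit in the last rejected trial. Here one fixed trial step passes the test near $(\bar x,\bar d)$. The same observation shows that the line search terminates, which [1] leaves implicit.
- *The separate descent and trust region estimates* [1, Lemmas 1 and 2]. The single inequality (3.1) serves for both.

## 4. Conclusions

We have reproved the global convergence of the IRHCGP method for a continuous monotone mapping on $R^n$, a closed convex constraint set, and a nonempty solution set, over the full parameter range of [1]. The main step is that the $k$th extrapolation raises the squared distance to any solution by at most $\delta_k$, where $\{\delta_k\}$ is summable and known before the algorithm is run. Once the tail of this series is added to the squared distance, the inertial method can be analyzed like a projection method without inertia.
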